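# ON THE NUMBER OF INERTIAL TERMS NEEDED TO ACCELERATE A SELF-ADAPTIVE FORWARD-BACKWARD-FORWARD METHOD FOR CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-inertial forward-backward-forward algorithm of Inkrong and Cholamjiak on solvable convex composite problems whose smooth part has a Lipschitz gradient. The relaxation parameter $\beta\in(0,1)$ is constant. The self-adaptive stepsize has parameter $\mu\in(0,1)$ and summable increments. We ask how many inertial terms, with nonnegative convergent coefficients, are needed for the objective error to be $O(k^{-2})$ on every such problem. We prove that the least number lies between $\frac1{16(1-\mu)}$ and $\frac{12}{\beta(1-\mu^2)}$. For the upper bound, Nesterov's momentum is divided equally among the past increments, and the iterates then also converge weakly. If the total inertia tends to one and the number of terms is below the lower bound, the method approaches a cycle on some smooth strongly convex function of three variables.

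2020 *Mathematics Subject Classification.* 90C25, 65K15, 47H05, 47J25.

*Key words and phrases.* Forward-backward-forward algorithm, multi-inertial extrapolation, Nesterov acceleration, self-adaptive stepsize, weak convergence.

## 1. Introduction

In what follows, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The function $f:\mathcal H\to\mathbb R$ is convex and has an $\mathcal L$-Lipschitz gradient $\mathcal F=\nabla f$. The function $h:\mathcal H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. We write $\mathcal G=\partial h$ and $\mathcal J^{\mathcal G}_\lambda=(I+\lambda\mathcal G)^{-1}$. The variational inclusion $0\in(\mathcal F+\mathcal G)u$ is then the problem

$$\min_{u\in\mathcal H}\ \Phi(u):=f(u)+h(u).\tag{1.1}$$

Its solution set $\Omega$ is always assumed to be nonempty.

Tseng's forward-backward-forward (FBF) algorithm [21] is

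$$\begin{cases}w_k=\mathcal J^{\mathcal G}_{\lambda_k}(u_k-\lambda_k\mathcal Fu_k),\\ u_{k+1}=w_k+\lambda_k(\mathcal Fu_k-\mathcal Fw_k).\end{cases}\tag{1.2}$$

It is a proximal point method with relative errors [18]. Since it evaluates $\mathcal F$ twice, it supplies a local estimate of $\mathcal L$ at no extra cost. The stepsize rule of Liu and Yang [13] bounds the next stepsize by $\mu\in(0,1)$ times the reciprocal of this estimate.

Inertial extrapolation goes back to Polyak [17]. For the forward-backward algorithm, an inertial coefficient close to $1-3/k$ gives the rate $O(k^{-2})$. This is Nesterov's method [15], or FISTA [2]. Convergence of its iterates was proved only recently [4, 9]. For inertial versions of (1.2), the results of [1, 5] cover general monotone inclusions, but they keep the inertia away from one when the relaxation is fixed. The accelerated schemes related to (1.2) in [3, 14, 20] use auxiliary sequences or correction terms. Acceleration without line search is also known for a differently structured method [11]. Extrapolation with several past increments was proposed as a way of improving on a single one, see [6, 12].

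Inkrong and Cholamjiak [8] combined (1.2) with relaxation, the self-adaptive stepsize and $b$ inertial terms. They proved weak convergence when all inertial coefficients are summable. Their experiments concern a problem of the form (1.1). There they use the FISTA coefficient for 100 iterations and then replace it by a summable one, and they observe no gain beyond three terms. This suggests the following question.

*If the momentum is never switched off, how many inertial terms does the method need in order to have the rate $O(k^{-2})$ on every problem (1.1)?*

We answer it up to a constant factor for each constant relaxation parameter, assuming summable stepsize increments and nonnegative convergent inertial coefficients. The number is of order $1/(1-\mu)$ (Theorem 3.4). Thus inertia alone accelerates the method for every $\mu<1$, but no fixed number of terms does so for all $\mu$. We do not know of an earlier result of this kind.

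Our convergence proof uses multipliers in the sense of Zames and Falb [22], which were brought to optimization in [10]. We combine them with the weights of [19] and the comparison of two minimizers in [4, 9]. Cycles on roots of unity were used against the heavy ball method in [7]; see also [16] for frequency certificates and lower bounds for momentum methods. Here the cycles must also survive varying coefficients and the stepsize rule.

We end this section with notation and three lemmas. Sequences $x=\{x_k\}_{k\ge1}$ are extended by zero for $k\le0$. A power series $H(z)=\sum_{j\ge0}c_jz^j$ with real coefficients acts by $(Hx)_k=\sum_jc_jx_{k-j}$. With $\hat x_k=kx_k$ and $\dot H=zH'(z)$, we have

$$\widehat{Hx}=H\hat x+\dot Hx.\tag{1.3}$$

We call $H$ *stable* if it is rational and has no pole in $|z|\le1$. The $\ell^\nu$ norm of $(x_1,\dots,x_N)$ is denoted by $\|x\|_{\nu,N}$. We put $\mathbf x_N(z)=\sum_{k\le N}x_kz^k$, with values in the complexification of $\mathcal H$, and $\int$ denotes the mean over $|z|=1$. The first lemma consists of Young's inequality and Parseval's identity.

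**Lemma 1.1.** *If $H$ is stable, there is a constant $K_H$ such that $\|Hx\|_{\nu,N}\le K_H\|x\|_{\nu,N}$ for all $x$, $N$ and $1\le\nu\le\infty$. Moreover,*

$$\sum_{k\le N}\langle (Hx')_k,x_k\rangle=\operatorname{Re}\int\langle H\mathbf x'_N,\mathbf x_N\rangle .$$

**Lemma 1.2.** *Let $p(z)=(z+\dots+z^b)/b$. For $|z|=1$, $z\neq1$,*

$$\frac{1-|p(z)|^2}{|1-z|^2}\ge\frac{b^2-1}{12}\,|p(z)|^2 .$$

*Proof.* We may assume that $z=e^{2ix}$ with $0<x\le\pi/2$ and $\sin bx\ne0$. The claim becomes

$$D(x):=b^2\csc^2bx-\csc^2x\ge\frac{b^2-1}3 .$$

Replacing $x$ by its distance to $\frac\pi b\mathbb Z$ does not increase $D$, so we may assume that $x\le\pi/(2b)$. The claim now follows from the expansion $\csc^2x=x^{-2}+\frac13+\sum_{n\ge1}c_nx^{2n}$ on $(0,\pi)$, in which all $c_n>0$. □

The last lemma is the Schwarz lemma applied to a Cayley transform of $\sqrt Q$.

**Lemma 1.3.** *If $Q$ is holomorphic in $|z|<1$, omits $(-\infty,0]$ and satisfies $Q(0)>0$, then $|Q(z)|\le Q(0)\big(\frac{1+|z|}{1-|z|}\big)^2$.*

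## 2. Algorithms and convergence analysis

We use the algorithm of [8] with constant relaxation. Its stopping test is omitted, so all sequences are infinite.

**Algorithm 2.1.** *Fix $b\in\mathbb N$, $\mu,\beta\in(0,1)$, $\lambda_1>0$, coefficients $\theta_{s,k}\ge0$, and increments $d_k\ge0$ with $\bar\lambda:=\lambda_1+\sum_kd_k<\infty$. Start from $y_{1-b},\dots,y_0,u_1\in\mathcal H$ and repeat the following steps for $k\geq 1$.*

**Step 1.** *Set $w_k=\mathcal J^{\mathcal G}_{\lambda_k}(u_k-\lambda_k\mathcal Fu_k)$.*

**Step 2.** *Set*

$$y_k=(1-\beta)u_k+\beta\big(w_k+\lambda_k(\mathcal Fu_k-\mathcal Fw_k)\big),\qquad \lambda_{k+1}=\min\Big\{\frac{\mu\|u_k-w_k\|}{\|\mathcal Fu_k-\mathcal Fw_k\|},\ \lambda_k+d_k\Big\},$$

*where the quotient is read as $+\infty$ if $\mathcal Fu_k=\mathcal Fw_k$.*

**Step 3.** *Set $u_{k+1}=y_k+\sum_{s=1}^b\theta_{s,k}(y_{k-s+1}-y_{k-s})$.*

Put $a_k=u_k-w_k$, $g_k=a_k-\lambda_k(\mathcal Fu_k-\mathcal Fw_k)$ and $v_k=y_k-y_{k-1}$. Then

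$$g_k\in\lambda_k\partial\Phi(w_k),\qquad y_k=u_k-\beta g_k,\qquad v_k=\sum_{s=1}^b\theta_{s,k-1}v_{k-s}-\beta g_k\quad(k\ge2).\tag{2.1}$$

**Lemma 2.2** (cf. [13]). *The sequence $\{\lambda_k\}$ lies in $[\min\{\lambda_1,\mu/\mathcal L\},\bar\lambda]$ and has bounded variation. If $C>C_\mu:=1/(1-\mu^2)$ and $R=\sqrt{C^2-C}$, then*

$$\|a_k-Cg_k\|\le R\|g_k\|\quad\text{for all large }k.\tag{2.2}$$

*Proof.* The bounds follow by induction. The positive parts of $\lambda_{k+1}-\lambda_k$ are summable, and hence so are the negative parts. In particular $\lambda_k/\lambda_{k+1}\to1$. Step 2 gives $\|a_k-g_k\|\le\mu\lambda_k\lambda_{k+1}^{-1}\|a_k\|$. Therefore $\|a_k-g_k\|^2\le(1-1/C)\|a_k\|^2$ for large $k$, which is equivalent to (2.2). □

By *weights* we mean numbers $p_1,\dots,p_b\ge0$ with sum one. We associate with them

$$p(z)=\sum_{s=1}^bp_sz^s,\qquad m=\sum_{s=1}^bsp_s,\qquad S(z)=(1-z)(1-p(z)),\qquad\Psi(z)=\beta\Big(1-\frac1{S(z)}\Big).$$

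If $\theta_{s,k}\equiv p_s$, then, apart from the starting values, Step 3 reads $u=(1-S)y$ and (2.1) gives $u=\Psi g$. For $\eta\in(0,1]$ we also define

$$E(z)=\frac\eta{1-(1-\eta)z},\qquad M=(1-z)E,\qquad W=M\,(C-\Psi)=(C-\beta)M+\frac{\beta E}{1-p}.$$

We first prove a criterion for general weights.

**Theorem 2.3.** *Let $p_1,\dots,p_b$ be weights with $p_1>0$, let $\alpha\ge3$, and suppose that*

$$\sum_{k=1}^\infty\Big|\theta_{s,k}-p_s\Big(1-\frac{\alpha m}k\Big)\Big|<\infty,\qquad s=1,\dots,b.\tag{2.3}$$

*Assume that there are $C>C_\mu$, $\eta\in(0,1]$ and $\kappa,\delta>0$ such that, with $R^2=C^2-C$,*

$$\operatorname{Re}W(z)\ge\kappa+\frac{R^2}{4\kappa}|M(z)|^2+\delta\qquad(|z|=1,\ z\ne1).\tag{2.4}$$

*Then, for every problem (1.1) and all starting points, Algorithm 2.1 has the following properties:*

(i) *$\Phi(w_k)-\min\Phi=O(k^{-2})$, $\|y_k-y_{k-1}\|=O(k^{-1})$ and $\sum_kk^2\operatorname{dist}(0,\partial\Phi(w_k))^2<\infty$;*

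(ii) *$\{u_k\}$, $\{w_k\}$ and $\{y_k\}$ converge weakly to the same point of $\Omega$.*

*Proof.* (i) Fix $x^*\in\Omega$ and normalize so that $x^*=0$ and $\Phi(0)=0$. We extend all sequences by zero for $k\le0$ and write $v=(1-z)y$. The last equation in (2.1) remains true for $k\ge b+2$. Below, $K$ denotes constants independent of $k$ and $N$, and $\{\varepsilon_k\}$ denotes nonnegative summable sequences. Set

$$r=w-y=\beta g-a,\qquad n=a-Cg,\qquad\sigma_k=\sum_{j\le k}\hat g_j,$$

$$Y=\hat v+(\alpha-1)y,\qquad Z=\widehat{Mw}+(\alpha-1)w .$$

We shall estimate $I_N=\sum_{k\le N}\langle\hat g_k,Z_k\rangle$ from both sides.

*Two identities.* Since $p_1>0$, the equation $p(z)=1$ has only the solution $z=1$ in the closed unit disc. So the polynomial $q=(1-p)/(1-z)$, for which $q(1)=m$, has no zero there. Consequently,

$$\frac1{1-p},\quad\frac E{1-p},\quad\frac W\beta\quad\text{each equal }\frac1{m(1-z)}\text{ plus a stable function.}\tag{2.5}$$

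Define $e$ by $\widehat{(1-p)v}=-\beta\hat g-\alpha m\,pv+e$. By (2.1) and (2.3),

$$\|e_k\|\le\varepsilon_k\|\hat v\|_{\infty,k}\qquad(k\ge b+2).\tag{2.6}$$

From (1.3) and $(1-p)y=qv$ we get

$$(1-p)Y=e-\beta\hat g+\big(\dot p-\alpha mp+(\alpha-1)q\big)v .$$

The polynomial multiplying $v$ vanishes at $z=1$. Hence, with $H_1$ stable,

$$Y=\frac1{1-p}(e-\beta\hat g)+H_1v.\tag{2.7}$$

Next, $Mw=Ev+Mr$, so

$$\widehat{Mw}=E\hat v+M\hat r+\dot Ev+\dot Mr.\tag{2.8}$$

Also $w=Ey+\frac{1-E}{1-z}v+r$, where $\frac{1-E}{1-z}$ is stable. Thus $Z-EY-M\hat r$ is a sum of stable functions applied to $v$ and $r$. Using (2.7) and $\hat r=(\beta-C)\hat g-\hat n$, we obtain

$$Z=-W\hat g-M\hat n+\frac E{1-p}\,e+H_2v+H_3r,\tag{2.9}$$

with $H_2$ and $H_3$ stable.

*Upper estimate.* Let $G(z)=\sum_{k\le N}\hat g_kz^k$. We have

$$\sum_{k\le N}\langle\hat g_k,\sigma_k\rangle=\tfrac12\|\sigma_N\|^2+\tfrac12\|\hat g\|_{2,N}^2,$$

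and $\operatorname{Re}\frac1{1-z}=\frac12$ on the unit circle. Lemma 1.1 and (2.5) therefore give

$$\sum_{k\le N}\langle\hat g_k,(W\hat g)_k\rangle=\frac\beta{2m}\|\sigma_N\|^2+\int\operatorname{Re}W\,\|G\|^2 .$$

Lemma 1.1 and (2.2) give

$$\Big|\sum_{k\le N}\langle\hat g_k,(M\hat n)_k\rangle\Big|\le\frac{R^2}{4\kappa}\int|M|^2\|G\|^2+\frac\kappa{R^2}\|\hat n\|_{2,N}^2\le\int\Big(\frac{R^2}{4\kappa}|M|^2+\kappa\Big)\|G\|^2+K .$$

The pole of $E/(1-p)$ is handled by exchanging the order of summation:

$$\sum_{k\le N}\Big\langle\hat g_k,\sum_{j\le k}e_j\Big\rangle=\sum_{j\le N}\langle\sigma_N-\sigma_{j-1},e_j\rangle\le2\|\sigma\|_{\infty,N}\|e\|_{1,N}.$$

We apply the Cauchy–Schwarz inequality to the remaining terms of (2.9), and then use (2.4). With $D_N=\|e\|_{1,N}+\|v\|_{2,N}+\|r\|_{2,N}$, the result is

$$I_N\le-\frac\beta{2m}\|\sigma_N\|^2-\delta\|\hat g\|_{2,N}^2+K+K\big(\|\sigma\|_{\infty,N}+\|\hat g\|_{2,N}\big)D_N.\tag{2.10}$$

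*Lower estimate.* Let $\bar w=Ew$, that is, $\bar w_0=0$ and $\bar w_k=(1-\eta)\bar w_{k-1}+\eta w_k$. Put $\phi_k=\Phi(\bar w_k)\in[0,\infty)$. Convexity and (2.1) yield

$$\phi_k-\phi_{k-1}\le\eta\big(\Phi(w_k)-\phi_{k-1}\big)\le\lambda_k^{-1}\langle g_k,(Mw)_k\rangle\tag{2.11}$$

and

$$\Gamma_k(x^*):=\langle g_k,w_k-x^*\rangle-\lambda_k(\Phi(w_k)-\min\Phi)\ge0 .$$

Set $A_k=k^2+(\alpha-1)k/\eta$. By (2.11),

$$\begin{aligned}\langle\hat g_k,Z_k\rangle&=k^2\langle g_k,(Mw)_k\rangle+(\alpha-1)k\big(\lambda_k\Phi(w_k)+\Gamma_k(x^*)\big)\\&\ge\lambda_k\big[A_k\phi_k-(A_k-(\alpha-1)k)\phi_{k-1}\big]+(\alpha-1)k\,\Gamma_k(x^*).\end{aligned}$$

Since $\alpha\ge3$, we have $A_k-(\alpha-1)k\le A_{k-1}+(\alpha-1)/\eta$. Moreover $\phi_0=0$, $\sum1/A_k<\infty$ and $\sum|\lambda_k/\lambda_{k-1}-1|<\infty$. With $V_k=\lambda_kA_k\phi_k$ and $V_0=0$, it follows that

$$I_N\ge V_N-\sum_{k\le N}\varepsilon_kV_{k-1}+(\alpha-1)\sum_{k\le N}k\,\Gamma_k(x^*).\tag{2.12}$$

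*Boundedness.* The definition of $Y$ can be written as

$$y_k=(1-\omega_k)y_{k-1}+\omega_k\frac{Y_k}{\alpha-1},\qquad\omega_k=\frac{\alpha-1}{k+\alpha-1}.\tag{2.13}$$

Hence $(\alpha-1)\|y\|_{\infty,N}\le\|Y\|_{\infty,N}$ and $\|\hat v\|_{\infty,N}\le2\|Y\|_{\infty,N}$. By (2.5) and (2.7),

$$\|y\|_{\infty,N}+\|\hat v\|_{\infty,N}\le K\big(\|\sigma\|_{\infty,N}+\|\hat g\|_{2,N}+D_N\big).\tag{2.14}$$

Consider the nondecreasing sequence

$$X_N=\|\hat v\|_{\infty,N}+\|\sigma\|_{\infty,N}+\|\hat g\|_{2,N}+\max_{k\le N}V_k^{1/2}.$$

By (2.2) and (2.6), for all large $k$,

$$\|e_k\|\le\varepsilon_kX_k,\qquad\|v_k\|+\|r_k\|\le KX_k/k,\qquad V_{k-1}\le X_k^2.\tag{2.15}$$

Suppose that $X_N\to\infty$. Then (2.15) and dominated convergence give $D_N=o(X_N)$ and $\sum_{k\le N}\varepsilon_kV_{k-1}=o(X_N^2)$. Comparing (2.10) with (2.12), we find

$$V_N+\|\sigma_N\|^2+\|\hat g\|_{2,N}^2=o(X_N^2).$$

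As $X_N$ increases to infinity, the last three terms in its definition are $o(X_N)$. By (2.14), so is the first. This gives $X_N=o(X_N)$, a contradiction.

Therefore $\{X_N\}$ is bounded. By (2.15) and (2.14), so are $\{D_N\}$ and $\{y_k\}$. Now (2.10) and (2.12) give

$$\sum_kk\,\Gamma_k(x^*)<\infty.\tag{2.16}$$

The sequence $\widehat{Mw}$ is bounded by (2.8), so (2.11) yields

$$\Phi(w_k)\le\phi_{k-1}+\frac{\|g_k\|\,\|(Mw)_k\|}{\eta\lambda_k}=O(k^{-2}).$$

The other two assertions follow from $\hat v\in\ell^\infty$ and $\hat g\in\ell^2$.

(ii) The three sequences are bounded and their differences tend to zero. By (i) and weak lower semicontinuity, their weak cluster points belong to $\Omega$. Let $x'$ and $x''$ be two of them. Since (2.16) holds for every point of $\Omega$ and

$$\langle g_k,x'-x''\rangle=\Gamma_k(x'')-\Gamma_k(x'),$$

the sequence $\langle\sigma_k,x'-x''\rangle$ converges.

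We have $e\in\ell^1$ and $\hat g,v\in\ell^2$. So (2.5) and (2.7) show that $Y_k+\frac\beta m\sigma_k$ converges strongly. Thus $\langle Y_k,x'-x''\rangle$ converges. Since $\sum\omega_k=\infty$, (2.13) shows that $\langle y_k,x'-x''\rangle$ converges too. Its limit equals both $\langle x',x'-x''\rangle$ and $\langle x'',x'-x''\rangle$. Hence $x'=x''$. □

We now show that equal weights satisfy (2.4) when there are enough of them.

**Theorem 2.4.** *Suppose that*

$$b>\frac{12}\beta\Big(C_\mu-\sqrt{(1-\beta)C_\mu}\Big)-11,\qquad C_\mu=\frac1{1-\mu^2}.\tag{2.17}$$

*Let $\alpha\ge3$ and, up to absolutely summable perturbations, let*

$$\theta_{s,k}=\frac1b\cdot\frac{2k}{2k+\alpha(b+1)},\qquad s=1,\dots,b.\tag{2.18}$$

*Then conclusions* (i) *and* (ii) *of Theorem 2.3 hold for every problem (1.1) and all starting points.*

*Proof.* Condition (2.3) holds with $p_s=1/b$ and $m=(b+1)/2$. Choose $C>C_\mu$ so that (2.17) remains true with $C$ in place of $C_\mu$. Put

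$$\gamma=\min\Big\{C,\frac{\beta(b+11)}{12}\Big\},\qquad\eta=\frac\beta\gamma,\qquad\tau=\frac1\eta-1 .$$

Then

$$0\le\tau\le\frac{b-1}{12},\qquad(C-\gamma)^2<(1-\beta)C.\tag{2.19}$$

Let $|z|=1$, $z\ne1$, and $T=|1-z|^{-2}$. Since $1/M=\tau+\frac1{1-z}$, we have $|M|^{-2}=\tau^2+\tau+T$ and

$$\frac{\operatorname{Re}W}{|M|^2}=\Big(\tau+\frac12\Big)(C-\beta)+\beta\tau\operatorname{Re}\frac1S+\beta T\operatorname{Re}\frac1{1-p}.\tag{2.20}$$

For equal weights, $1-S=z\big(1+\frac{1-z^b}b\big)$. It follows that

$$|1-S|^2-1=\frac{b+1}{b^2}|1-z^b|^2=(b+1)|p|^2|1-z|^2 .$$

We apply the identity $\operatorname{Re}\frac1{1-\zeta}=\frac12+\frac{1-|\zeta|^2}{2|1-\zeta|^2}$ to $\zeta=1-S$ and to $\zeta=p$. By Lemma 1.2 and (2.19),

$$\tau\operatorname{Re}\frac1S+T\operatorname{Re}\frac1{1-p}=\frac{\tau+T}2+\frac{T(1-|p|^2)-\tau(b+1)|p|^2}{2|1-p|^2}\ge\frac{\tau+T}2 .$$

Substituting this into (2.20) and using $\gamma=\beta(\tau+1)$, we obtain

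$$\operatorname{Re}W\ge\frac\beta2+\Big[\Big(\tau+\frac12\Big)C-\frac\beta2(\tau+1)^2\Big]|M|^2=\frac\beta2+\frac{R^2+(1-\beta)C-(C-\gamma)^2}{2\beta}\,|M|^2 .$$

By (2.19), the last fraction exceeds $R^2/(2\beta)$. It is therefore at least $R^2/(4\kappa)$ for some $\kappa\in(0,\beta/2)$, and (2.4) holds with $\delta=\beta/2-\kappa$. □

**Remark 2.5.** With (2.18), Step 3 telescopes to $u_{k+1}=y_k+\theta_{1,k}(y_k-y_{k-b})$. The extra terms cost storage but no extra arithmetic. The constants in (i) depend on the problem, the parameters and the starting points.

## 3. Nonconvergence analysis

This section shows that the number of terms has to grow as $\mu\to1$. We take $h=0$, so that

$$w_k=u_k-\lambda_k\nabla f(u_k),\qquad y_k=u_k-\beta\lambda_k\nabla f(w_k).$$

For any weights and $|z|\le1$, each of $1-z$ and $1-p(z)$ is zero or has positive real part. Hence

$$S(z)\notin(-\infty,0)\quad\text{and}\quad\Psi(z)\notin[\beta,\infty)\qquad(|z|\le1).\tag{3.1}$$

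Define

$$\Lambda=\{\rho\in\mathbb C:\ |\rho|>1,\ |\rho-1|<\mu|\rho|\}.$$

The map $\rho\mapsto1/\rho$ takes $\Lambda$ onto the convex set $\{\zeta:|\zeta|<1,\ |1-\zeta|<\mu\}$. So $\Lambda$ is open and connected, and it contains the open disc with diameter $\big(1,\frac1{1-\mu}\big)$.

**Theorem 3.1.** *Fix the parameters of Algorithm 2.1 and suppose that $\theta_{s,k}\to p_s$, where the $p_s$ are weights. Assume that $\Psi(z_0)\in\Lambda$ for some $|z_0|\le1$. Then there are a strongly convex $f\in C^\infty(\mathbb R^3)$ with Lipschitz gradient and starting points $y_{1-b}=\dots=y_0=u_1$ such that $\{u_k\}$ approaches a nonconstant periodic sequence and*

$$\liminf_{k\to\infty}f(w_k)>\min f .$$

*Proof.* By rescaling $f$ and the stepsizes, we may assume that $\bar\lambda=1$. Let $\ell_k=\lambda_1+\sum_{j<k}d_j$, so that $\ell_k\uparrow1$. If a run with the prescribed stepsizes $\ell_k$ satisfies

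$$\|\nabla f(u_k)-\nabla f(w_k)\|\le\mu\|u_k-w_k\|\tag{3.2}$$

for all $k$, then Step 2 selects exactly these stepsizes. We construct such a run.

*The cycle.* If $\Psi$ took no value in $\Lambda$ on the unit circle, the values it takes in $\Lambda$ on the closed disc would form a nonempty open and closed subset of $\Lambda$. By (3.1) this subset is proper, which is impossible. So we may assume that $|z_0|=1$ and, by continuity, that $z_0\ne1$ is a root of unity.

Put $\zeta=1/z_0$ and $\rho=\Psi(z_0)$, and identify $\mathbb R^2$ with $\mathbb C$. For a small $\varepsilon>0$, let

$$\tilde u_k=\rho\zeta^k,\qquad\tilde w_k=\varepsilon\zeta^k,\qquad\tilde y_k=(\rho-\beta)\zeta^k .$$

Since $(1-S(z_0))(\rho-\beta)=\rho$, these sequences satisfy Step 3 with the coefficients $p_s$.

Fix $0<c<|\rho|^2-|\rho|$ and consider the polyhedral convex function

$$\varphi(x)=\max_j\ \max\Big\{\big\langle(1-\varepsilon^2)\zeta^j,x\big\rangle,\ \big\langle((1-\varepsilon)\rho-\varepsilon)\zeta^j,x\big\rangle-c\Big\},$$

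where $j$ is taken modulo the order of $\zeta$. For small $\varepsilon$, the only active piece at $\tilde w_k$ is the first one with $j=k$, because all pieces of the second kind are negative there. At $\tilde u_k$ the only active piece is the second one with $j=k$. Indeed, this is true for $\varepsilon=0$ by the choice of $c$, and it persists by continuity.

Let $f_0$ be the sum of $\frac\varepsilon2|x|^2$ and the convolution of $\varphi$ with a nonnegative smooth mollifier of sufficiently small support. Then $f_0$ is smooth and $\varepsilon$-strongly convex, and its gradient is Lipschitz. For small $|x|$ and all $k$,

$$\nabla f_0(\tilde u_k+x)=(\rho-\varepsilon)\zeta^k+\varepsilon x,\qquad\nabla f_0(\tilde w_k+x)=\zeta^k+\varepsilon x.\tag{3.3}$$

Thus $(\tilde u_k,\tilde w_k,\tilde y_k)$ is a run on $f_0$ with stepsize $1$ and coefficients $p_s$. We take $\varepsilon<\mu$ so small that $|\rho-\varepsilon-1|<\mu|\rho-\varepsilon|$. Then this run satisfies (3.2) strictly.

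*A scalar run.* Let $(u_k^\circ,w_k^\circ,y_k^\circ)$ be the run on the function $\frac\varepsilon2\xi^2$, $\xi\in\mathbb R$, with stepsizes $\ell_k$, coefficients $\theta_{s,k}$ and all starting values equal to $1$. Then

$$w_k^\circ=(1-\ell_k\varepsilon)u_k^\circ,\qquad y_k^\circ=\big(1-\beta\ell_k\varepsilon(1-\ell_k\varepsilon)\big)u_k^\circ .$$

By induction, $u_k^\circ$ and $w_k^\circ$ are polynomials in $\varepsilon$ of exact degrees $2k-2$ and $2k-1$. We fix $\varepsilon$ outside a countable set, so that all these numbers are nonzero and pairwise distinct.

Put $\chi=1-\beta\varepsilon(1-\varepsilon)\in(0,1)$. Let $A$ be the companion matrix of the limiting recursion $y=\chi(1-S)y$, acting on $b+1$ consecutive values. By (3.1), the polynomial $1-\chi(1-S)$ has no zero in the closed unit disc. So $A$ has spectral radius less than one, and $\|A\|<1$ in a suitable norm on $\mathbb C^{b+1}$. The matrices of the scalar run converge to $A$. Therefore $u_k^\circ,w_k^\circ\to0$.

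*The cycle attracts.* For a run on $f_0$ with stepsizes $\ell_k$ and coefficients $\theta_{s,k}$, put $\Delta_k=(y_j-\tilde y_j)_{j=k-b}^k$. We use (3.3), $\ell_k\to1$ and $\theta_{s,k}\to p_s$. They give $\delta>0$ and $\delta_k\to0$ such that, for large $k$, the inequality $\|\Delta_{k-1}\|\le\delta$ implies both (3.2) for $f_0$ and

$$\|\Delta_k-A\Delta_{k-1}\|\le\delta_k .$$

Choose $k_0>b$ so that this implication holds, and $\delta_k\le(1-\|A\|)\delta$, for all $k>k_0$. If $\Delta_{k_0}=0$, then $\|\Delta_k\|\le\delta$ and (3.2) hold for all $k>k_0$, and $\Delta_k\to0$.

*Reaching the cycle.* We use the scalar run as a clock that allows us to steer the first $k_0$ steps. In the plane, take all starting points equal to $0$ and prescribe $y_k=\tilde y_k$ for $1\le k\le k_0$. For these $k$, obtain $u_k$ from Step 3, put $w_k=u_k-\ell_k\nabla f_0(u_k)$, and define $c_k\in\mathbb C$ by

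$$\tilde y_k=u_k-\beta\ell_k\big(\nabla f_0(w_k)+c_k\big).$$

Each $w_k^\circ$ is an isolated point of the compact set $\{0\}\cup\{u_j^\circ,w_j^\circ:j\ge1\}$. Hence there is $\psi\in C_c^\infty(\mathbb C\times\mathbb R)$ with the following properties:

- $\psi(x,\xi)=\langle c_k,x\rangle$ near $(0,w_k^\circ)$ for each $k\le k_0$;
- $\psi=0$ on $\mathbb C\times O$, where $O$ is an open set containing all $u_j^\circ$ and all $w_j^\circ$ with $j>k_0$.

For large $P$, define

$$f(x,\xi)=f_0(x)+\frac\varepsilon2\xi^2+P\,\psi(x/P,\xi/P),$$

and take all starting points equal to $(0,P)$. The Hessian of the last term is uniformly $O(1/P)$. So $f$ is strongly convex with Lipschitz gradient.

For $k\le k_0$ and large $P$, the gradient of the last term is $0$ at $(u_k,Pu_k^\circ)$ and $(c_k,0)$ at $(w_k,Pw_k^\circ)$. By induction, the first $k_0$ steps consist of the prescribed planar points and $P$ times the scalar run. They satisfy (3.2) for large $P$, because the quotient of the two norms in (3.2) tends to $\varepsilon<\mu$ as $P\to\infty$.

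For $k>k_0$, the last term of $f$ vanishes near all points where the gradient is evaluated. The two components then evolve independently, and each satisfies (3.2). We have thus obtained a run of Algorithm 2.1 in $\mathbb R^3$ that approaches the cycle. Along it $\|\nabla f(w_k)\|\to1$. Since $f-\min f\ge\|\nabla f\|^2/(2\mathcal L)$, the proof is complete. □

**Theorem 3.2.** *Suppose that $\theta_{s,k}\to p_s$, where the $p_s$ are weights with*

$$m=\sum_{s=1}^bsp_s\le\frac1{16(1-\mu)}.$$

*Then the conclusion of Theorem 3.1 holds, whatever the value of $\beta\in(0,1)$.*

*Proof.* Put $B=1/(1-\mu)$, $c=(B+1)/2$ and $r=(B-1)/2$. The disc $|\rho-c|<r$ lies in $\Lambda$. Suppose that $\Psi$ takes no value in it for $|z|<1$. By the open mapping theorem, $|\Psi-c|>r$ there. Let

$$J(\rho)=\rho-c+\frac{r^2}{\rho-c},\qquad Q(z)=J(\beta)-J(\Psi(z)).$$

If $|\rho-c|>r$, then $J(\rho)$ is real only when $\rho$ is real. By (3.1), the real values of $\Psi$ are smaller than $\beta$, and $J$ is strictly increasing on $(-\infty,1)$. Hence $Q$ omits $(-\infty,0]$. Since $\Psi(0)=0$ and $J'$ decreases on $[0,1]$,

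$$0<Q(0)\le\beta J'(0)=\frac{4\beta B}{(B+1)^2}<\frac{4\beta}B .$$

As $x\uparrow1$, we have $(1-x)^2\Psi(x)\to-\beta/m$ and thus $(1-x)^2Q(x)\to\beta/m$. Lemma 1.3 gives $\beta/m\le4Q(0)<16\beta/B$, contrary to the assumption on $m$. So Theorem 3.1 applies. □

For fixed $\mu$, $\beta$, $\lambda_1$ and $\{d_k\}$, we call the coefficients $\{\theta_{s,k}\}$ *accelerating* if $\Phi(w_k)-\min\Phi=O(k^{-2})$ for every problem (1.1), in every Hilbert space, and for all starting points.

**Lemma 3.3.** *If $\{\theta_{s,k}\}$ is accelerating and $\sum_s\theta_{s,k}\to\Theta\in[0,\infty)$, then $\Theta=1$.*

*Proof.* In both cases below all starting points are equal, so the initial increments vanish and $v_1=-\beta g_1$.

Let $\Theta<1$. Take $f(x)=\frac12\sum_n2^{-n}x_n^2$ on $\ell^2$ and start at $(1/n)_{n\ge1}$. Consider a coordinate $n$ with $2^{-n}\bar\lambda\le\frac12$. In this coordinate, $|g_k|\le2^{-n}\bar\lambda|u_k|$ and $|w_k|\ge|u_k|/2$. Since $\Theta<1$, (2.1) gives $|v_k|\le K\max_{j\le k}|g_j|$. Hence

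$$|u_k-1/n|\le K'k\,2^{-n}\max_{j<k}|u_j|,$$

where $K$ and $K'$ do not depend on $n$ or $k$. By induction, $|u_k-1/n|\le1/(2n)$ for $k\le2^n/(3K')$. For these $k$ the objective value at $w_k$ is at least $2^{-n}/(32n^2)$. So $k^2f(w_k)$ is unbounded.

Let $\Theta>1$, fix $\Theta'\in(1,\Theta)$, and put $V=\bar\lambda/(\Theta'-1)$. In the run on the linear function $x\mapsto x$, we have $-v_k\ge\beta\lambda_1$ for all $k\geq 1$, and $-v_k\ge\Theta'\min_s(-v_{k-s})$ for large $k$. So $-v_k\to\infty$.

Now take $f:\mathbb R\to\mathbb R$ with $f'(x)=\max\{-1,\min\{1,x\}\}$. If we start far enough to the right, the run on $f$ has the same increments up to any prescribed time. We can therefore arrange that $-v_j\ge V$ for $b$ consecutive indices, beyond which $\sum_s\theta_{s,k-1}\ge\Theta'$. Since $|g_k|\le\bar\lambda$, it follows that $-v_k\ge\Theta'V-\bar\lambda=V$ for all later $k$. As $|w_k-y_k|\le2\bar\lambda$, we get $f(w_k)\to\infty$. □

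We can now answer the question of the introduction.

**Theorem 3.4.** *Let $b^*$ be the least $b$ for which Algorithm 2.1 has accelerating coefficients $\theta_{s,k}\ge0$ that converge as $k\to\infty$. For all $\mu,\beta\in(0,1)$, $\lambda_1>0$ and nonnegative summable $\{d_k\}$,*

$$\frac1{16(1-\mu)}<b^*\le\frac{12}{\beta(1-\mu^2)}.$$

*Proof.* The integer $b=\lfloor12C_\mu/\beta\rfloor$ satisfies (2.17), which gives the upper bound. For the lower bound, the limits of accelerating coefficients are weights by Lemma 3.3. Theorem 3.2 then gives $b\ge m>1/(16(1-\mu))$. □

**Remark 3.5.** (a) For equal weights, our bounds differ asymptotically by a factor of three. Fix $\beta$ and take $z_0=e^{i\pi/b}$. Then

$$\frac1{\Psi(z_0)}=\frac1\beta\Big(1-\frac{b\,\bar z_0}{b+2}\Big)=\frac{2+i\pi}{\beta b}+O(b^{-2}).$$

Let $1-\mu=c/(\beta b)$ with $c$ fixed and $b$ large. By Theorem 3.1, the coefficients (2.18) can produce a cycle if $c<2$. By Theorem 2.4, they are accelerating if $c>6$.

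(b) A second term can already make a difference. For $b=1$, write $\frac1{1-z}=\frac12+it$ on the unit circle and take $t^2=\frac1\beta-\frac34$. Then $\Psi=1-i\beta t$ with $0<\beta^2t^2\le\frac13$, so $\Psi\in\Lambda$ whenever $\mu>\frac12$. On the other hand, (2.17) holds for $b=2$, $\mu=0.53$ and $\beta=\frac23$. For these parameters $b^*=2$.

(c) The lower bounds concern the self-adaptive rule. In Theorem 3.1, the stepsize eventually exceeds $1/\mathcal L$, and the rule does not detect this. We make no corresponding claim for constant stepsizes below $1/\mathcal L$.

## 4. Image deblurring

The experiments in [8] use the model

$$\min_x\ \tfrac12\|\mathcal Kx-x_{\rm obs}\|_2^2+\nu\|x\|_1,\tag{4.1}$$

where $\mathcal K$ is a blurring matrix, $x_{\rm obs}$ is the observed image and $\nu>0$. The parameters are $\mu=\beta=0.9$ and $b\le5$. We report no new experiments, but we work out what the preceding results give for these values.

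**Proposition 4.1.** *If $\mu=\beta=0.9$, then $7\le b^*\le50$.*

*Proof.* The right side of (2.17) is $49.50\ldots$, which gives the upper bound.

For the lower bound, note that $-S=\beta/(\Psi-\beta)$. So $\Psi$ lies in the open disc with diameter $(1,10)$, which is contained in $\Lambda$, exactly when $-S$ lies in the open disc $U$ with diameter $(\frac9{91},9)$. At $z_0=e^{i\pi/9}$,

$$-S(z_0)=\sum_sp_s\varrho_se^{i\vartheta_s},\qquad\varrho_s=4\sin\frac\pi{18}\sin\frac{s\pi}{18},\qquad\vartheta_s=\frac{(s+1)\pi}{18}.$$

A point $\varrho e^{i\vartheta}$ with $\varrho>0$ belongs to $U$ if and only if $\varrho+\frac{81}{91\varrho}<\frac{828}{91}\cos\vartheta$. Table 1 verifies this for $s\le6$. Since $U$ is convex, $-S(z_0)\in U$ for all weights with $b\le6$. Theorem 3.1 and Lemma 3.3 complete the proof. □

TABLE 1. The two sides of the inequality, rounded to two decimals

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 |
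|---|---|---|---|---|---|---|
| $\varrho_s+81/(91\varrho_s)$ | 7.50 | 3.98 | 2.91 | 2.44 | 2.20 | 2.08 |
| $(828/91)\cos\vartheta_s$ | 8.55 | 7.88 | 6.97 | 5.85 | 4.55 | 3.11 |

In particular, for $\mu=\beta=0.9$ and summable increments, the extrapolation

$$u_{k+1}=y_k+\frac{k}{25(2k+153)}\,(y_k-y_{k-50})$$

never has to be switched off. On (4.1) it gives convergent iterates and an objective error $O(k^{-2})$, without knowledge of $\|\mathcal K\|$. By (2.17), five equal terms give the same guarantee if $\mu$ is lowered to $0.6$.

Two limits of this comparison should be noted. The function in Theorem 3.1 is not quadratic, so we have not shown that fewer terms fail on (4.1) itself. Also, the increments $d_k=0.01k/(k+1)$ used in the experiments of [8] are not summable. They are covered neither by the theorem of [8] nor by ours.

## 5. Conclusion

For convex composite problems, we determined the order of the number of inertial terms needed to accelerate the self-adaptive FBF method. With fixed relaxation, summable stepsize increments and nonnegative convergent coefficients, this number is $\Theta(1/(1-\mu))$. Equal coefficients attain this order and give both the rate $O(k^{-2})$ and weak convergence. With too few terms, total inertia tending to one can lead to a cycle even for a smooth strongly convex function. The exact value of $b^*$ in general, and the case of coefficients that do not converge, remain open.

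## References

[1] M. M. Alves and R. T. Marcavillaca, *On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects*, Set-Valued Var. Anal. **28** (2020), 301–325.

[2] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci. **2** (2009), 183–202.

[3] Y. Bello-Cruz, M. L. N. Gonçalves and N. Krislock, *On inexact accelerated proximal gradient methods with relative error rules*, arXiv:2005.03766, 2020.

[4] R. I. Boţ, J. Fadili and D.-K. Nguyen, *The iterates of Nesterov's accelerated algorithm converge in the critical regimes*, arXiv:2510.22715, 2025.

[5] R. I. Boţ, M. Sedlmayer and P. T. Vuong, *A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs*, J. Mach. Learn. Res. **24** (2023), 1–37.

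[6] Q. L. Dong, J. Z. Huang, X. H. Li, Y. J. Cho and T. M. Rassias, *MiKM: multi-step inertial Krasnosel'skiĭ–Mann algorithm and its applications*, J. Global Optim. **73** (2019), 801–824.

[7] B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291, 2023.

[8] P. Inkrong and P. Cholamjiak, *A forward-backward-forward method for variational inclusion problem and applications*, J. Nonlinear Convex Anal. **26** (2025), 3041–3052.

[9] U. Jang and E. K. Ryu, *Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof*, arXiv:2510.23513, 2025.

[10] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016), 57–95.

[11] T. Li and G. Lan, *A simple uniformly optimal method without line search for convex optimization*, arXiv:2310.10082, 2023.

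[12] J. Liang, *Convergence Rates of First-Order Operator Splitting Methods*, Doctoral Dissertation, Normandie Université, 2016.

[13] H. Liu and J. Yang, *Weak convergence of iterative methods for solving quasimonotone variational inequalities*, Comput. Optim. Appl. **77** (2020), 491–508.

[14] R. D. C. Monteiro and B. F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim. **23** (2013), 1092–1125.

[15] Y. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Math. Dokl. **27** (1983), 372–376.

[16] D. Pasechnyuk-Vilensky and M. Takáč, *Exact (non-)accelerations of heavy-ball discretizations*, arXiv:2611.13584, 2026.

[17] B. T. Polyak, *Some methods of speeding up the convergence of iteration methods*, U.S.S.R. Comput. Math. Math. Phys. **4** (1964), 1–17.

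[18] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal. **7** (1999), 323–345.

[19] W. Su, S. Boyd and E. J. Candès, *A differential equation for modeling Nesterov's accelerated gradient method: theory and insights*, J. Mach. Learn. Res. **17** (2016), 1–43.

[20] Q. Tran-Dinh, *Extragradient-type methods with $O(1/k)$ last-iterate convergence rates for co-hypomonotone inclusions*, arXiv:2302.04099, 2023.

[21] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.

[22] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control **6** (1968), 89–108.
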